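# COST-AWARE DISAGREEMENT SEARCH BY COUNTING ERROR PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disagreement search obtains the label of an expensive point by buying cheaper labels until all consistent hypotheses agree there. The main theorem of *Cost-Aware Active Local Learning* bounds the budget this search needs in terms of the VC dimension and a cost-weighted disagreement coefficient. Its proof, like the classical analyses of disagreement-based learning, imports a sample bound proved by double sampling. This paper gives a short proof whose only combinatorial input is Sauer's lemma. If $\rho_m$ is the largest error among hypotheses consistent with $m$ draws, then $\mathbb E(1+\rho_m)^m$ is at most the expected number of error patterns on those same draws. This inequality follows from one conditioning and the binomial theorem, and it replaces the ghost sample and symmetrization. The theorem follows under its original assumptions and draw schedule. A separate supplement recovers the exact budget that accounts for label reuse.

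## 1 INTRODUCTION

When labels have unequal prices, several cheap labels may determine an expensive one. Anonymous (2027), called *the source* below, studies this possibility through an algorithm named CALL-DIS. Its main theorem (Theorem 3 there) states that a budget of $\widetilde O(v\theta+c_{\max})$ suffices, with high probability, to avoid buying the expensive label. Here $v$ is the VC dimension, $\theta$ is a cost-weighted disagreement coefficient, and $c_{\max}$ bounds the candidate prices.

A proof must answer two questions: how quickly do inaccurate hypotheses disappear, and how much is spent in the meantime? For the first, the source cites the VC bound of Blumer et al. (1989) and inverts it over cycles of increasing length. For the second, it couples capped and uncapped searches and combines negative association with Bernstein's inequality.

This paper answers the first question directly. An inaccurate hypothesis that fits part of a sample has a chance of being wrong on all the rest. Adding these chances over all subsets of the sample gives

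$$\mathbb E(1+\rho_m)^m\le \mathbb E[\text{number of error patterns on the } m \text{ draws}].$$

By Sauer's lemma, the right side is polynomial in $m$. Hence $\rho_m$ is at most of order $v/m$, up to logarithms, and the second question reduces to a harmonic sum and Markov's inequality.

Theorem 3 below is the source's main theorem with an explicit budget. Section A contains its entire proof, including the sample bound. Section B is needed only to recover the source's finer, instance-dependent budget. The source's Lipschitz guarantee and query lower bound are separate results and are not treated.

## 2 RELATED WORK

**Disagreement-based active learning.** Querying only where consistent hypotheses disagree is due to Cohn et al. (1994). Hanneke (2011; 2014) bounds the number of queries by combining the disagreement coefficient with a VC sample bound. Bounding the query probability at each draw and then summing is also standard; see, for example, Beygelzimer et al. (2010). The shortest earlier route I know to the source's theorem is to insert prices into these arguments and apply a Chernoff bound. Section A.2 follows that accounting, for which I claim no novelty. The new step simplifies the sample bound on which it depends.

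**Sample bounds for consistent hypotheses.** The classical proof (Vapnik & Chervonenkis, 1971; Haussler & Welzl, 1987; Blumer et al., 1989) draws a second sample and uses a binomial lower-tail estimate to find many errors in it. It then randomly exchanges points between the samples and takes a union bound over patterns. Leboeuf et al. (2021) sharpen this method by optimizing the second sample's size and using exact hypergeometric tails. Lemma 1 needs no second sample, tail estimate, or exchange of points.

**Counting and conditioning.** Choosing a hypothesis from part of a sample and testing it on the remainder is familiar from sample compression (Floyd & Warmuth, 1995). There one computes the probability that it is right on the whole remainder; here one computes the probability that it is wrong on the whole remainder. Comparing an expected count with a combinatorial upper bound is in the spirit of Clarkson & Shor (1989). Recently, Hanneke & Kontorovich (2026) converted a count of subsets into factorial-moment bounds for SVM error through a ghost-sample identity. I know of no earlier statement of Lemma 1.

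## 3 METHODOLOGY

### 3.1 PRELIMINARIES

Let $\mathcal F$ be a binary class of VC dimension $v\ge1$. All labels are values of a fixed $f^\star\in\mathcal F$. The selected point $x$ has price $c(x)$. Candidates follow a finitely supported distribution $\mu_x$ and have prices $0<c(z)\le c_{\max}$. Write

$$\operatorname{err}(f)=\mu_x\{f\ne f^\star\},\qquad \mathrm{DIS}(V)=\{z:f(z)\ne g(z)\text{ for some }f,g\in V\},$$

and let $A_r=\mathrm{DIS}(\{f\in\mathcal F:\operatorname{err}(f)\le r\})$. As in the source, assume that some $r_*\in(0,1/2]$ satisfies

$$f\in\mathcal F,\quad \operatorname{err}(f)\le r_*\quad\Longrightarrow\quad f(x)=f^\star(x).\tag{1}$$

The cost-weighted disagreement coefficient is

$$\theta=\theta_x^c(r_*)=\sup_{r\in[r_*,1]}\frac{\mathbb E_{Z\sim\mu_x}[c(Z)\mathbf 1\{Z\in A_r\}]}{r}.\tag{2}$$

Logarithms without a subscript are natural, and $\widetilde O$ suppresses only logarithmic factors in $1/r_*$ and $1/\delta$.

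**The search.** CALL-DIS receives a cache of known labels, a set $V_0\subseteq\mathcal F$ that contains $f^\star$ and fits the cache, a cap $b$, and a draw limit $n$. It starts with $V=V_0$. While $x\in\mathrm{DIS}(V)$ and fewer than $n$ draws have been made, it repeats these steps:

1. Draw an independent $z\sim\mu_x$. If $z\notin\mathrm{DIS}(V)$, skip the next two steps.
2. If $z$ is uncached, buy and cache its label, unless this would raise spending above $b$. In that case, leave the loop.
3. Delete from $V$ the hypotheses that mislabel $z$.

After the loop, it returns the common prediction at $x$ if there is one. Otherwise it *falls back* and buys the label of $x$. With $S$ the spending on candidates and $F$ the fallback indicator, the total cost is $C_x=S+Fc(x)$.

**The draw schedule.** Let $K=\lceil\log_2(1/r_*)\rceil$. For $\delta\in(0,1)$, put

$$h_k=v\log(64\cdot2^k)+\log(K/\delta),\qquad n_k=\lceil64\cdot2^kh_k\rceil,\qquad n(\delta)=\sum_{k=1}^K n_k.\tag{3}$$

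The source's main theorem uses the draw limit $n(\delta/2)$.

### 3.2 A SAMPLE BOUND FROM ERROR PATTERNS

Let $Z_1,Z_2,\dots$ be independent draws from $\mu_x$, of which the search reads an initial segment. Define

$$V_m=\{f\in V_0:f(Z_i)=f^\star(Z_i)\text{ for all }i\le m\},\qquad \rho_m=\max_{f\in V_m}\operatorname{err}(f).$$

The maximum exists because $f^\star\in V_m$ and the support is finite. The *error patterns* on the first $m$ draws form the family

$$\mathcal T_m=\big\{\{i\le m:f(Z_i)\ne f^\star(Z_i)\}:f\in V_0\big\}.$$

**Lemma 1.** *For every $m\ge1$, $\ \mathbb E(1+\rho_m)^m\le\mathbb E|\mathcal T_m|$.*

Sauer's lemma (Sauer, 1972) states that a class of VC dimension $v$ induces at most $\sum_{j=0}^v\binom mj$ labelings of any $m$ points. Error patterns correspond one-to-one to labelings, so this sum also bounds $|\mathcal T_m|$. Markov's inequality then gives the following tail bound.

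**Corollary 2.** *For $m\ge1$ and $r\in(0,1]$, $\ \Pr(\rho_m>r)\le(3/r)^v e^{-rm/3}$.*

### 3.3 A SUFFICIENT BUDGET FOR DISAGREEMENT SEARCH

Corollary 2 keeps $\rho_m$ below $L/m$ until it reaches $r_*$, for a suitable $L$. By Eq. (2), the next draw then contributes about $\theta L/m$ to the cost. Summing these contributions leads to the choices

$$L=6\Big((v+1)\log\frac3{r_*}+\log\frac2\delta\Big),\qquad b_x(\delta)=\frac{\theta\big(1+L\log(e/r_*)\big)+c_{\max}\log(2/\delta)}{\log2}.\tag{4}$$

**Theorem 3.** *In the setting of Section 3.1, fix $\delta\in(0,1)$. Use the source's draw limit $n=n(\delta/2)$, or any integer $n\ge L/r_*$. The budget in Eq. (4) satisfies $b_x(\delta)=\widetilde O(v\theta+c_{\max})$. Whenever $b_x(\delta)\le b\le c(x)$, CALL-DIS always returns $f^\star(x)$, and*

$$\Pr(F=1)\le\delta,\qquad C_x\le b+c(x),\qquad \mathbb EC_x\le b+\delta c(x).$$

*Consequently, $\mathbb EC_x<c(x)$ if also $b<(1-\delta)c(x)$.*

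**Remark.** Put $H=v\log(64/r_*)+\log(2K/\delta)$. Since $L\le12H$ and $\log(e/r_*)\le2K$,

$$b_x(\delta)\le37\,\theta KH+\tfrac32c_{\max}\log(2/\delta).$$

This is smaller than the source's closed-form bound (its Eq. (33)), which is at least $256\,\theta KH+2Kc_{\max}+\frac53c_{\max}\log(2/\delta)$.

### 3.4 THE BUDGET WITH LABEL REUSE

The source obtains its closed-form bound from an instance-dependent budget that charges each candidate once. On small pools, that budget can be below Eq. (4). To state it, let $R_x$ be the initially uncached part of the support, and define

$$N_z=\sum_{k=1}^K n_k\mathbf 1\{z\in A_{2^{1-k}}\},\qquad q_z=1-(1-\mu_x\{z\})^{N_z},\qquad U_x=\sum_{z\in R_x}c(z)q_z,$$

with $q_z=0$ when $N_z=0$. Also set

$$B(U,\alpha)=U+\sqrt{2c_{\max}U\log(1/\alpha)}+\tfrac23c_{\max}\log(1/\alpha).$$

Corollary 2 yields this refinement too, which is Theorem 11 of the source.

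**Proposition 4.** *Let $\delta,\alpha>0$ satisfy $p=\delta+\alpha<1$. Take $n=n(\delta)$, $U\ge U_x$, and $B(U,\alpha)\le b\le c(x)$. Then CALL-DIS always returns $f^\star(x)$, and*

$$\Pr(F=1)\le p,\qquad C_x\le b+c(x),\qquad \mathbb EC_x\le\min\{b,\,U+\delta b\}+pc(x).$$

*In addition, $U_x\le128\,\theta\sum_{k=1}^K h_k+Kc_{\max}$.*

Setting both failure probabilities to $\delta/2$ gives the conclusions of Theorem 3 for the source's schedule and its exact budget $B(U_x,\delta/2)$.

## 4 CONCLUSION

The cost guarantee for disagreement search follows from counting error patterns on the candidate draws themselves. Sauer's lemma bounds this count from above, while the error of the worst surviving hypothesis bounds its expectation from below. The comparison gives an error bound proportional to $1/m$, and summing over the draws gives the budget.

## A PROOFS FOR THE MAIN GUARANTEE

### A.1 COUNTING ERROR PATTERNS

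*Proof of Lemma 1.* Fix $I\subseteq\{1,\dots,m\}$ and condition on the draws outside $I$. Using only those draws, choose $f_I$ of largest error among the members of $V_0$ that label them correctly. Every member of $V_m$ is eligible, so $\operatorname{err}(f_I)\ge\rho_m$ whatever the remaining draws are.

With conditional probability $\operatorname{err}(f_I)^{|I|}$, the hypothesis $f_I$ mislabels every draw in $I$. Its error pattern is then exactly $I$. Thus, with the convention $0^0=1$,

$$\Pr(I\in\mathcal T_m)\ge\mathbb E\big[\operatorname{err}(f_I)^{|I|}\big]\ge\mathbb E\big[\rho_m^{|I|}\big].$$

Sum over $I$ and use $\sum_I\rho_m^{|I|}=(1+\rho_m)^m$. □

*Proof of Corollary 2.* With $t=r/3\le1$, Sauer's lemma gives

$$|\mathcal T_m|\le\sum_{j=0}^v\binom mj t^{j-v}\le t^{-v}(1+t)^m\le(3/r)^ve^{rm/3}.$$

By Lemma 1 and Markov's inequality, $\Pr(\rho_m>r)\le(1+r)^{-m}\,\mathbb E|\mathcal T_m|$. Finally, $1+r\ge2^r\ge e^{2r/3}$ for $r\in[0,1]$. □

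### A.2 PROOF OF THE COST GUARANTEE

*Proof of Theorem 3.* The search never deletes $f^\star$, so its answer is always correct. The cap gives $S\le b$, and hence $C_x\le b+Fc(x)$. The order of $b_x(\delta)$ is immediate from Eq. (4). It remains to prove $\Pr(F=1)\le\delta$.

Let $M=\lceil L/r_*\rceil$. Both choices of draw limit satisfy $n\ge M$, because the last term of $n(\delta/2)$ alone is at least $(64/r_*)\big(v\log(64/r_*)+\log(2/\delta)\big)\ge L/r_*$. Define radii in $[r_*,1]$ by

$$s_0=1,\qquad s_m=\min\{1,L/m\}\quad(0<m<M),\qquad s_M=r_*.$$

**The error bound.** Let $G$ be the event that $\rho_m\le s_m$ for all $0\le m\le M$. Only indices $m>L$ can violate this. There are at most $M-1<L/r_*$ of them, and each has $ms_m\ge L$. Corollary 2 and the inequality $L/3\le e^{L/6}$ give

$$\Pr(G^c)\le\frac L{r_*}\Big(\frac3{r_*}\Big)^ve^{-L/3}\le\Big(\frac3{r_*}\Big)^{v+1}e^{-L/6}=\frac\delta2.$$

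**The cost bound.** Let

$$Y=\sum_{m=0}^{M-1}c(Z_{m+1})\mathbf 1\{Z_{m+1}\in A_{s_m}\}.$$

By Eq. (2),

$$\mathbb EY\le\theta\sum_{m=0}^{M-1}s_m\le\theta\Big(1+\int_0^{L/r_*}\min\{1,L/u\}\,du\Big)=\theta\big(1+L\log(e/r_*)\big).$$

The summands of $Y$ are independent and lie in $[0,c_{\max}]$. Since $2^u\le1+u\le e^u$ on $[0,1]$, multiplying their expectations gives $\mathbb E\,2^{Y/c_{\max}}\le e^{\mathbb EY/c_{\max}}$. Markov's inequality and $b\ge b_x(\delta)$ now yield

$$\Pr(Y>b)\le\exp\Big(\frac{\mathbb EY-b\log2}{c_{\max}}\Big)\le\frac\delta2.$$

**No fallback.** Suppose that $G$ holds and $Y\le b$, which has probability at least $1-\delta$. After $m$ completed iterations the search holds exactly $V_m$, because at a skipped draw all survivors already agree with $f^\star$. For $m<M$, it therefore requests the label of $Z_{m+1}$ only if $Z_{m+1}\in\mathrm{DIS}(V_m)\subseteq A_{s_m}$. Its requests during the first $M$ draws have total price at most $Y\le b$, so the cap refuses none of them. If it has not reached agreement at $x$ earlier, it completes $M\le n$ iterations. Then $\rho_M\le r_*$, and Eq. (1) gives agreement. Thus $F=0$. □

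## B PROOF FOR THE BUDGET WITH LABEL REUSE

This section is not used in Theorem 3. The variable $Y$ below comes from the source. Its tail bound combines a special case of negative dependence for occupancy (Dubhashi & Ranjan, 1998) with the usual Bernstein calculation (Boucheron et al., 2013). Both steps are proved here.

*Proof of Proposition 4.* Correctness and $S\le b$ hold as in Section A.2. Rescale prices so that $c_{\max}=1$. Let $I_z$ indicate that $z$ occurs among the first $N_z$ draws, and put $Y=\sum_{z\in R_x}c(z)I_z$. Then $\mathbb EI_z=q_z$ and $\mathbb EY=U_x\le U$.

**The tail of $Y$.** Fix $\lambda>0$ and $z\in R_x$. Let $W$ be a product of factors $e^{\lambda c(w)I_w}$ over some points $w\ne z$. We claim that $\mathbb E[I_zW]\le q_z\mathbb EW$. This is immediate if $q_z\in\{0,1\}$. Otherwise, replace every occurrence of $z$ among the first $N_z$ draws by an independent draw from $\mu_x$ conditioned to differ from $z$. The new sequence has the law of the original one given $I_z=0$, and $W$ has not decreased. Hence $\mathbb E[W\mid I_z=0]\ge\mathbb EW$, which is equivalent to the claim.

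Write $e^{\lambda c(z)I_z}=1+(e^{\lambda c(z)}-1)I_z$ and apply the claim to one factor at a time. Since $e^{\lambda c(z)}-1\le c(z)(e^\lambda-1)$,

$$\mathbb Ee^{\lambda Y}\le\prod_{z\in R_x}\big(1+q_z(e^{\lambda c(z)}-1)\big)\le e^{U(e^\lambda-1)}.$$

If $U=0$, then $Y=0$ almost surely. Otherwise, set $\ell=\log(1/\alpha)$, $s=\sqrt{U/(2\ell)}$, and $\lambda=1/(s+1/3)$. The bound $j!\ge2\cdot3^{j-2}$ for $j\ge2$ gives

$$\frac{e^\lambda-1}{\lambda}\le1+\frac{\lambda}{2(1-\lambda/3)}=1+\frac1{2s}.$$

By Markov's inequality, with probability at least $1-\alpha$,

$$Y\le\frac{U(e^\lambda-1)+\ell}{\lambda}\le U+\sqrt{2U\ell}+\frac\ell3\le b.$$

**Fallback and spending.** Let $G$ be the event that $\rho_{n_k}\le2^{-k}$ for $k=1,\dots,K$. By Corollary 2, each inequality fails with probability at most $(3\cdot2^k)^ve^{-h_k}\le\delta/K$. Thus $\Pr(G^c)\le\delta$.

Divide the draws into consecutive cycles of lengths $n_1,\dots,n_K$. Since $\rho_m$ is nonincreasing, on $G$ every request in cycle $k$ lies in $A_{2^{1-k}}$. These regions decrease with $k$, so $z$ can be requested only during the first $N_z$ draws. Each label is bought at most once. On $G$, the purchases and any refused request therefore have total price at most $Y$.

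If also $Y\le b$, no request is refused, and $\rho_n\le2^{-K}\le r_*$ ensures agreement at $x$. Hence $\Pr(F=1)\le\delta+\alpha$. Moreover, $S\le Y+b\mathbf 1\{G^c\}$, so $\mathbb ES\le\min\{b,U+\delta b\}$. The cost bounds follow from $C_x=S+Fc(x)$.

**The size of $U_x$.** Using $q_z\le N_z\mu_x\{z\}$, then $n_k\le64\cdot2^kh_k+1$ and Eq. (2) at the radii $2^{1-k}>r_*$, we obtain

$$U_x\le\sum_{k=1}^K n_k\,\mathbb E\big[c(Z_1)\mathbf 1\{Z_1\in A_{2^{1-k}}\}\big]\le128\,\theta\sum_{k=1}^K h_k+Kc_{\max}.\qquad\square$$
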